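# Quantum mixing of a single reversible Markov chain with $\tilde O(N^{1/4}\delta^{-1/2}\log \pi_{\min}^{-1})$ queries

Claude

*Autonomous unpublished manuscript*

Dunjko and Briegel showed that the stationary distributions of a slowly evolving sequence of reversible $N$-state Markov chains with spectral gap $\delta$ can be prepared with $\tilde O(N^{1/4}/\sqrt\delta)$ quantum walk steps per chain. For a chain on its own, the general quantum bound has been $\tilde O(\sqrt{N/\delta})$. We show that the sequence can be dispensed with. Suppose we are given Szegedy's diffusion operator of one reversible chain, a lower bound $\delta$ on its gap, and a starting state whose stationary probability is known to be at least $e^{-\Lambda}$. Then the coherent encoding of the stationary distribution can be prepared with $\tilde O(\Lambda N^{1/4}/\sqrt\delta)$ queries and $\tilde O(\Lambda\sqrt N)$ qubits. With polylogarithmically many qubits, $\tilde O(\Lambda^{7/6}N^{1/3}/\sqrt\delta)$ queries suffice. Some dependence on $\Lambda$ is necessary, since $\Omega(\sqrt{N/\delta})$ queries can be required when $\Lambda$ is of order $N$. The main ingredient is a general bound on the number of steps taken by the electric flow sampling process.

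## I. INTRODUCTION

A reversible Markov chain with spectral gap $\delta$, started in a state of stationary probability at least $e^{-\Lambda}$, mixes in $O(\Lambda/\delta)$ steps. One can always take $\Lambda=\ln(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest stationary probability, and this is usually regarded as a logarithmic factor. Quantum walks [1, 2] reduce $1/\delta$ to $1/\sqrt\delta$, but the general method for mixing with them, running a search in reverse [3], pays a factor $\sqrt N$ in the number of states.

Dunjko and Briegel [4] lowered this factor to $N^{1/4}$ for chains that arrive in a slowly evolving sequence. They observed that the coherent encoding $|\pi\rangle=\sum_x\sqrt{\pi_x}|x\rangle$ has overlap $\Omega(N^{-1/4})$ either with the uniform superposition or with a typical sample from $\pi$. The argument appears circular, since it needs a sample in order to make one. The sequence breaks the circle by letting each chain inherit its samples from the one before.

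We ask whether the sequence is needed. Can a single chain supply its own first sample within the same budget? We show that it can, provided $\Lambda$ is polylogarithmic and enough quantum memory is available. One reversible chain can be mixed with $\tilde O(\Lambda N^{1/4}/\sqrt\delta)$ queries to its diffusion operator, given $\delta$ and $\Lambda$. For polylogarithmic $\Lambda$ this is polynomially smaller than both $1/\delta$ and $\sqrt{N/\delta}$ whenever $\delta\le N^{-1/2-c}$ for a constant $c>0$. It is also the bound of [4], now for arbitrary sequences, with no closeness assumption on distributions or gaps.

The first sample comes from the electric flow sampling process of Apers and Piddock [5], which follows a random walk in long jumps. If $J$ jumps cover $T$ steps of the walk, a quantum algorithm can perform them with about $\sqrt{JT}$ queries [6]. Our main technical result is that, for a reversible chain, the expected number of jumps is $O(\Lambda\sqrt N)$, however large $T$ is. The reason resembles the birthday paradox. We prove that two independent runs of the process rarely jump from the same state, and on $N$ states this forces each run to be short.

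Section II discusses earlier work and Section III collects the tools. Section IV states the results and gives the protocol and its analysis. Section V is a short discussion, and the remaining proofs are in the Appendix.

## II. RELATED WORK

Quantum annealing methods [7, 8] prepare $|\pi\rangle$ by following a path of chains with overlapping stationary states. The protocol of [4], and its later version by Orsucci, Briegel and Dunjko [9], also needs such a path, but outputs a sample at every step. The optimality result in [9] concerns algorithms that use the walk only to reflect about $|\pi\rangle$. In that model a single chain needs $\Omega(\sqrt N)$ reflections, by the search lower bound [10], so our protocol has to use the transitions in another way.

For a single chain, Li and Shang [11] give a bound in terms of the square root of a hitting time. Heidari, Moharrami, Tavakoli and Zhang [12] give one that adapts to the whole spectrum of the walk. In terms of $N$ and $\delta$ alone, both are of order $\sqrt{N/\delta}$. Apers [13] obtains $\tilde O(m^{1/3}\delta^{-1/3})$ for the simple random walk on a graph with $m$ edges, using queries to the graph. If $\pi$ can be evaluated up to normalization, maximum finding and amplitude amplification prepare $|\pi\rangle$ with $O(\sqrt N)$ evaluations. Our results concern general weighted chains that are known only through their transitions, like those of the learning agents [14] that motivated [4].

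The closest technical work is on electric flow sampling, or *elfs*. Building on [15, 16], Apers and Piddock [5] introduced the elfs process and showed that it ends in the same distribution as the random walk. They proved a logarithmic bound on its length for trees and noted that it can take $\Theta(\sqrt N)$ steps on the complete graph. Apers, Roland and Zhang [6] used the transducers of Belovs, Jeffery and Yolcu [17] to implement the process at cost $\tilde O(\sqrt{JT})$, and applied this to expanders. Our Lemmas 3, 4 and 7 are versions of results in [17], [5] and [6], respectively. We prove them in the form needed here. The new parts are the general bound on the length of the process (Lemmas 5 and 6), a multiscale variant that needs little memory (Lemma 8), and the consequences for mixing.

## III. PRELIMINARIES

The states are $0,\dots,N-1$, and $P_{xy}$ is the probability of moving from $x$ to $y$. Distributions are row vectors, and $e_x$ is the point mass at $x$. All chains are irreducible, with stationary distribution $\pi$ and time reversal $P^*_{xy}=\pi_yP_{yx}/\pi_x$. We measure irreversibility by

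$$\zeta=\max_x\sum_y\Big(\sqrt{P_{xy}}-\sqrt{P^*_{xy}}\Big)^2,$$

which vanishes for reversible chains. The spectral gap of a reversible chain is one minus the second largest modulus of its eigenvalues. The notation $\tilde O$ hides powers of the logarithms of the parameters and of the inverse error.

### A. The diffusion operator

As in [4], the chain is given by a unitary $U_P$ with

$$U_P|x,0\rangle=\sum_y\sqrt{P_{xy}}\,|x,y\rangle=:A|x\rangle .$$

A *query* is a controlled use of $U_P$ or $U_P^\dagger$. We add two symbols, $\bot$ and $\star$, to the second register and let $U_P$ act trivially on them. The enlarged space is $\mathcal K$. Let $\Pi$ project $\mathcal K$ onto the orthogonal complement of all vectors $|y,z\rangle+|z,y\rangle$, where $y,z$ are states. Then

$$2A^\dagger\Pi A=I-D,\qquad D_{yz}=\sqrt{P_{yz}P_{zy}}. \tag{1}$$

Thus $D$ is symmetric, with spectrum in $[-1,1]$. For a reversible chain, $D$ is similar to $P$ and $D|\pi\rangle=|\pi\rangle$.

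### B. Approximate reflections

The following standard fact is Jordan's lemma combined with repeated phase estimation, as in [2, Theorem 6].

**Lemma 1.** *Let $\Pi_1,\Pi_2$ be projectors such that every nonzero singular value of $\Pi_2\Pi_1$ is at least $g$. On inputs in $\operatorname{im}\Pi_1$, the controlled reflection about $\operatorname{im}\Pi_1\cap\ker\Pi_2$ can be implemented to error $\epsilon$ with $O(g^{-1}\log(1/\epsilon))$ controlled reflections about $\Pi_1$ and $\Pi_2$. It uses $\tilde O(1)$ ancilla qubits and $\tilde O(1)$ further gates per reflection.*

Take $\Pi_1=AA^\dagger$ and $\Pi_2=\Pi$. By (1), for a reversible chain with gap at least $\delta$, a reflection about $A|\pi\rangle$ costs $O(\delta^{-1/2}\log(1/\epsilon))$ queries. The controlled reflection also tests whether a register holds $A|\pi\rangle$.

### C. Preparation from one sample

The next lemma is the observation of [4], in a form that tolerates a rough sample.

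**Lemma 2.** *Let $x$ be drawn from a distribution within total variation distance $1/4$ of $\pi$. There is a procedure* Unsearch$(x)$ *that uses $O(N^{1/4})$ queries and exact controlled reflections about $A|\pi\rangle$. It reports success with probability at least $1/16$, and then holds $A|\pi\rangle$.*

### D. Flow states

For $\theta\in(0,1]$ define

$$\nabla_\theta|y\rangle=\sqrt2\,\Pi A|y\rangle+\sqrt\theta\,|y,\bot\rangle,\qquad H_\theta=\nabla_\theta^\dagger\nabla_\theta=(1+\theta)I-D,\qquad G^\theta=H_\theta^{-1}.$$

For a real vector $\phi$,

$$\nabla_\theta\phi=\frac1{\sqrt2}\sum_{y,z}\big(\sqrt{P_{yz}}\,\phi_y-\sqrt{P_{zy}}\,\phi_z\big)|y,z\rangle+\sqrt\theta\sum_y\phi_y|y,\bot\rangle. \tag{2}$$

The *flow state* with source $x$ at scale $\theta$ is the unit vector

$$f^\theta_x=\nabla_\theta\psi_x^\theta,\qquad\text{where}\quad \psi^\theta_x=G^\theta|x\rangle\big/\sqrt{G^\theta_{xx}}.$$

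For a reversible chain it encodes the electric current from $x$ in a network where every state leaks to ground at rate $\theta$.

### E. Transducers

A transducer [17] is a unitary that performs a transformation exactly when helped by an auxiliary vector, which it returns unchanged. This vector need not be known. Only its norm enters the cost.

**Lemma 3.** *Let $\Omega$ be a finite set with a distinguished element $o$. For each $\omega\in\Omega$, let $V_\omega$ be a unitary on $\mathbb C^2\otimes\mathbb C^\Omega$ with*

$$V_\omega\big(|0\rangle|o\rangle+|1\rangle c_\omega\big)=|0\rangle\chi_\omega+|1\rangle c_\omega$$

*for some vector $c_\omega$ and unit vector $\chi_\omega$. Let $\omega_0,\omega_1,\dots$ be the Markov chain with a given start and transition probabilities $|\langle\omega'|\chi_\omega\rangle|^2$. Suppose $W\ge K+\mathbb E\sum_{j<K}\|c_{\omega_j}\|^2$. Then $M$ controlled uses of $\sum_\omega|\omega\rangle\langle\omega|\otimes V_\omega$ suffice to sample $\omega_K$ within total variation distance $2\sqrt{W/M}$, on $O(K\log|\Omega|+\log M)$ qubits.*

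We call the qubit $\mathbb C^2$ the *flag*.

## IV. THE PROTOCOL

Our main result is the following.

**Theorem 1.** *Let $P$ be a reversible chain on $N$ states. Suppose we are given $U_P$, a lower bound $\delta>0$ on the spectral gap, a state $s$, and a number $\Lambda\ge1$ with $\pi_s\ge e^{-\Lambda}$. A state within trace distance $\epsilon$ of $|\pi\rangle$ can be prepared*

*(a) with $\tilde O(\Lambda N^{1/4}/\sqrt\delta)$ queries and $\tilde O(\Lambda\sqrt N)$ qubits, or*

*(b) with $\tilde O(\Lambda^{7/6}N^{1/3}/\sqrt\delta)$ queries, $\tilde O(1)$ qubits, and $\tilde O(1)$ further gates per query.*

It follows from a sampler that needs neither a gap nor reversibility. For $T\ge1$, let $\rho$ be the distribution of the chain started at $s$ and run for an independent geometric number of steps with mean $T$:

$$\rho=\frac1{T+1}\sum_{k\ge0}\Big(\frac T{T+1}\Big)^k e_sP^k .$$

**Theorem 2.** *Suppose we are given $U_P$, $s$, $T$, and a number $h\ge 1+2\ln(1/\pi_s)+2T\zeta$. A sample within total variation distance $\epsilon\in(0,1)$ of $\rho$ can be drawn*

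*(a) with $O\big(\epsilon^{-3}N^{1/4}\sqrt{hT\log 4T}\big)$ queries and $\tilde O(h\sqrt N/\epsilon)$ qubits, or*

*(b) with $\tilde O\big(\epsilon^{-1}h^{2/3}N^{1/3}\sqrt T\big)$ queries, $\tilde O(1)$ qubits, and $\tilde O(1)$ further gates per query.*

The assumption on $\pi_s$ in Theorem 1 cannot be dropped.

**Theorem 3.** *For all $N\ge3$ and $0<\delta\le1/4$ there is a family of reversible $N$-state chains with gap at least $\delta$ and $\pi_{\min}\ge9^{-N}$, together with diffusion operators, for which sampling within total variation distance $1/4$ of $\pi$ requires at least $\frac1{15}\sqrt{N/\delta}$ queries.*

We now describe the process behind Theorem 2. Put

$$\kappa=\frac1{2T},\qquad \Sigma=\{\kappa,2\kappa,4\kappa,\dots\}\cap(0,1],\qquad \ell=|\Sigma|\le\log_2 4T .$$

The largest element of $\Sigma$ exceeds $1/2$. Consequently,

$$\text{for each }\lambda\in[\kappa,5/2],\text{ some element of }\Sigma\text{ lies in }[\lambda/5,\lambda]. \tag{3}$$

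A *jump* from $x$ at scale $\theta\in\Sigma$ measures $f^\theta_x$ in the standard basis and moves to the state $y$ found in the first register. If the second register shows $\bot$, the process then stops at $y$ with probability $\kappa/\theta$.

The process starts at $s$ and proceeds in rounds. A round at $x$ makes a jump at scale $\theta$ with some probability $q_x^\theta$, and otherwise stays at $x$. We require $0<\sum_\theta q^\theta_x\le1$ for every $x$. Let $n_x$ be the expected number of rounds begun at $x$, so that $\nu^\theta_x=n_xq^\theta_x$ is the expected number of jumps from $x$ at scale $\theta$. Define

$$w_y=\sum_{x,\theta}\nu^\theta_x\,\frac{(G^\theta_{xy})^2}{G^\theta_{xx}}. \tag{4}$$

**Lemma 4.** *For any choice of the $q_x^\theta$, the process stops after finitely many rounds in expectation, its final state has distribution $\rho$, and $w=2T\rho$. In particular,*

$$\sum_{x,\theta}\nu_x^\theta\,\|\psi_x^\theta\|^2=2T. \tag{5}$$

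Equation (4) therefore constrains the unknown numbers of jumps. The next two lemmas turn this constraint into a bound. We write $\sqrt w$ for the entrywise square root.

**Lemma 5.** *Let $H$ be a real positive definite matrix with inverse $G$. Let $\nu,w$ be nonnegative vectors with $w_y\ge\sum_x\nu_xG_{xy}^2/G_{xx}$ for all $y$. Then*

$$\sum_x\nu_x^2\;\le\;\sum_x\frac{\nu_xw_x}{G_{xx}}\;\le\;\big\langle\sqrt w,H\sqrt w\big\rangle^2 .$$

**Lemma 6.** *For $w=2T\rho$ we have $\langle\sqrt w,H_\kappa\sqrt w\rangle\le1+2\ln(1/\pi_s)+2T\zeta$.*

If only the scale $\kappa$ is used, $\sum_x(\nu_x^\kappa)^2$ counts the expected coincidences between the sources of two independent runs. The lemmas bound it by $h^2$, so the Cauchy–Schwarz inequality gives

$$\sum_x\nu^\kappa_x\le h\sqrt N. \tag{6}$$

The factor $\sqrt N$ is necessary. If $N\ge4$, $P_{xy}=1/N$ and $\kappa=N^{-1/2}$, then $G^\kappa_{xx}\ge2/3$ and $\|G^\kappa|x\rangle\|^2\le2$. Each jump then stops the process with probability $\kappa\|\psi_x^\kappa\|^2\le3/\sqrt N$.

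It remains to implement a round. The normalization $G^\theta_{xx}$ is unknown, so we guess its reciprocal $\beta$ at random from $\Sigma$.

**Lemma 7.** *For a state $x$ and $\theta,\beta\in\Sigma$, put $b=\beta G^\theta_{xx}$ and*

$$t=\frac{2\sqrt b}{1+b},\qquad \chi=t\,f^\theta_x+\frac{b-1}{b+1}\,|x,\star\rangle .$$

*(i) The average of $t^2$ over $\beta\in\Sigma$ is at least $1/(2\ell)$.*

*(ii) The state $\chi$ can be prepared to error $\epsilon$ with $O(\theta^{-1/2}\log(1/\epsilon))$ queries, $\tilde O(1)$ qubits, and $\tilde O(1)$ further gates per query.*

*(iii) For every $\gamma>0$ there are a unitary $V$ on $\mathbb C^2\otimes\mathcal K$ and a vector $c$ such that*

$$V\big(|0\rangle|x,\star\rangle+|1\rangle c\big)=|0\rangle\chi+|1\rangle c,\qquad \|c\|^2\le\gamma^2t^2\|\psi^\theta_x\|^2+\gamma^{-2}.$$

*The unitary $V$ makes two queries, also when $x$ and $\beta$ are supplied in quantum control registers.*

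Measuring $\chi$ makes a jump with probability $t^2$. Otherwise it returns $(x,\star)$, and the process stays at $x$.

**The protocol**

1. Set $T=64\Lambda/\delta$ and $h=3\Lambda$.
2. Draw a state $x$ with one of the samplers of Theorem 2, with error $1/8$.
3. Run Unsearch$(x)$. If it reports success, apply $U_P^\dagger$ and output the first register.
4. Otherwise return to step 2. Give up after $\lceil16\ln(2/\epsilon)\rceil$ attempts.

### A. Protocol analysis

*Proof of Theorem 2(a).* We use only the scale $\kappa$ and omit it from the notation. A round at $x$ measures $\chi$ with a uniformly random $\beta$. Hence $q_x$ is the average of $t^2$, which is at least $1/(2\ell)$. By (6), the expected number of rounds satisfies

$$\sum_xn_x\le J:=2\ell h\sqrt N .$$

If $J>T$, we simulate the chain classically and abort after $\lceil T/\epsilon\rceil$ steps. This has error at most $\epsilon$ and costs $O(\sqrt{TJ}/\epsilon)$ queries. So assume $J\le T$.

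Let $\Omega$ label the standard basis of $\mathcal K\otimes\mathbb C^\Sigma$. For $\omega=(x,z,\beta')$ define $V_\omega$ as follows.

- If $z\ne\bot$, then $V_\omega$ first applies, conditioned on the flag being $0$, a known unitary that takes $|o\rangle$ to $|x,\star\rangle\otimes\ell^{-1/2}\sum_\beta|\beta\rangle$. It then applies the unitary of Lemma 7(iii), controlled on $\beta$. The vector $c_\omega$ is $\ell^{-1/2}\sum_\beta c_{x,\beta}\otimes|\beta\rangle$, where $c_{x,\beta}$ is given by that lemma.
- If $z=\bot$, then $V_\omega$ is a known unitary that takes $|0\rangle|o\rangle$ to $|0\rangle|\omega\rangle$, and $c_\omega=0$.

Started at $\omega_0=(s,\star,\kappa)$, the chain $(\omega_j)$ is our process, frozen once it stops. By Lemma 7(iii) and (5),

$$\mathbb E\sum_j\|c_{\omega_j}\|^2\le\sum_xn_x\big(\gamma^2q_x\|\psi_x\|^2+\gamma^{-2}\big)\le2T\gamma^2+J\gamma^{-2}.$$

For $\gamma^4=J/(2T)$ the right side equals $2\sqrt{2TJ}$.

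Take $K=\lceil2J/\epsilon\rceil$. By Markov's inequality and Lemma 4, the first component of $\omega_K$ is within distance $\epsilon/2$ of $\rho$. Apply Lemma 3 with $W=K+2\sqrt{2TJ}$ and $M=\lceil16W/\epsilon^2\rceil$, which adds an error of at most $\epsilon/2$. Since $J\le T$, we have $W=O(\sqrt{TJ}/\epsilon)$. The number of queries is $2M=O(\sqrt{TJ}/\epsilon^3)$, and the number of qubits is $\tilde O(K)$. ∎

*Proof of Theorem 1, given Theorem 2.* We have $\zeta=0$, so $h=3\Lambda$ is admissible. The usual spectral estimate [18] gives

$$\|e_sP^k-\pi\|_{\rm TV}\le\tfrac12\pi_s^{-1/2}e^{-\delta k}.$$

This is at most $1/16$ for $k\ge k_0=\lceil3\Lambda/\delta\rceil$. The geometric time is smaller than $k_0$ with probability at most $k_0/(T+1)\le1/16$. Hence $\|\rho-\pi\|_{\rm TV}\le1/8$, and the state drawn in step 2 satisfies the hypothesis of Lemma 2.

With exact reflections, each attempt succeeds independently with probability at least $1/16$. All attempts fail with probability at most $\epsilon/2$, and otherwise the output is exactly $|\pi\rangle$.

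The protocol uses at most $r=O(N^{1/4}\log(2/\epsilon))$ reflections about $A|\pi\rangle$, and in the exact run they all act on vectors in $\operatorname{im}A$. Implementing each to error $\epsilon/(2r)$ by Lemma 1 changes the output by at most $\epsilon/2$ and costs $\tilde O(N^{1/4}/\sqrt\delta)$ queries in total. Substituting $T$ and $h$ into the two parts of Theorem 2 gives the stated bounds. ∎

### B. Sampling with little memory

The sampler above stores the history of the process coherently. If we instead measure after every round, a jump at scale $\kappa$ costs about $\sqrt T$ queries, however little it advances the walk. We therefore mix the scales so that each receives the same share of the budget. In every round, choose $\theta\in\Sigma$ with probability $p_\theta$ proportional to $\sqrt\theta$, choose $\beta$ uniformly, and measure $\chi$. Since $1/\sqrt2\le\sum_\theta\sqrt\theta\le4$,

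$$p_\theta\le\sqrt{2\theta},\qquad q^\theta_x\ge\frac{\sqrt\theta}{8\ell}. \tag{7}$$

**Lemma 8.** *The expected number of rounds of this process is at most $J'=31\,\ell\,h^{2/3}N^{1/3}\sqrt T$.*

*Proof of Theorem 2(b).* Charge $\theta^{-1/2}$ for a round at scale $\theta$. Conditioned on the past, the expected charge of a round is at most $\sqrt2\,\ell$ by (7). The expected total is therefore at most $\sqrt2\,\ell J'$.

Abort if the total would exceed $Q=4\ell J'/\epsilon$. This happens with probability below $\epsilon/2$. Every round has charge at least $1$, so at most $Q$ rounds are run. Preparing each $\chi$ to error $\epsilon/(2Q)$ by Lemma 7(ii) adds at most $\epsilon/2$ to the error and takes $O(Q\log(Q/\epsilon))$ queries in all. Lemma 4 identifies the output distribution. Only the current state and the running total are kept between rounds. ∎

### C. The electric hitting time

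Lemma 5 also applies to the original process of [5]. There, a connected graph with edge conductances has a source $s$ and a set $\mathcal M$ of sinks. Each step samples an edge in proportion to the energy it dissipates in the unit electric flow from the source to $\mathcal M$, and moves the source to a random endpoint. The *electric hitting time* $\mathrm{EHT}_s$ is the expected number of steps until $\mathcal M$ is reached.

**Proposition 4.** *Suppose the graph has $N$ vertices. Let $R_s$ be the effective resistance between $s\notin\mathcal M$ and $\mathcal M$, and let $d_{\mathcal M}$ be the total conductance of the edges entering $\mathcal M$. Then*

$$\mathrm{EHT}_s\le\sqrt N\,\big(2+\tfrac12\ln(R_sd_{\mathcal M})\big).$$

For unweighted graphs this is $O(\sqrt N\log N)$. The complete graph with $\sqrt N$ sinks [5] shows that it is tight up to the logarithm.

## V. DISCUSSION

For reversible chains with $\log(1/\pi_{\min})$ polylogarithmic, the query bound of sequential quantum mixing holds for each chain separately. The sequence still provides two things. First, it removes the dependence on $\Lambda$. Theorem 3 shows that this advantage is real: in Theorem 1(a), the factor $\Lambda$ cannot be replaced by $\Lambda^c$ with $c<1/4$.

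Second, the protocol of [4] uses little memory. Theorem 1(a) bounds only queries and qubits, and its circuit addresses a register of $\tilde O(\Lambda\sqrt N)$ qubits in superposition. Theorem 1(b) has no such requirement, but its exponent is $1/3$. We do not know whether $1/4$ can be reached with polylogarithmic memory, which is related to a question of [6] about the space cost of transducers. Nor do we claim that $1/4$ is the optimal exponent. The example after (6) shows only that the bound on the number of jumps cannot be substantially improved.

Theorem 2 may be useful apart from mixing. Quantum fast-forwarding [19] produces a state whose amplitudes are proportional to a column of $D^k$, and measuring it does not in general sample from the walk. Theorem 2 samples from the walk itself, at a geometric time. It uses only the forward diffusion operator, and its bound is essentially unchanged for irreversible chains with $\zeta=O(1/T)$.

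## VI. APPENDIX

**Proof of Lemma 2.** Let $F=\sum_y\sqrt{\pi_y}$ and let $|u\rangle$ be the uniform superposition. If $F\ge N^{1/4}$, then $\langle u|\pi\rangle=F/\sqrt N\ge N^{-1/4}$. If $F<N^{1/4}$, the states with $\sqrt{\pi_y}<\frac12N^{-1/4}$ have total stationary probability at most $\frac12N^{-1/4}F\le\frac12$. In this case $\langle x|\pi\rangle\ge\frac12N^{-1/4}$ with probability at least $1/4$.

For each of the two start vectors $A|u\rangle$ and $A|x\rangle$, the procedure first tests for $A|\pi\rangle$ directly. If the test fails, it prepares the start vector again, applies a uniformly random number $k<\lceil2N^{1/4}\rceil$ of amplitude amplification steps, and tests once more. It halts at the first success.

Suppose the overlap is $\sin\vartheta\ge\frac12N^{-1/4}$. If $\vartheta\ge\pi/4$, the first test succeeds with probability at least $1/2$. Otherwise $1/\sin2\vartheta\le2N^{1/4}$, and the second succeeds with probability at least $1/4$ by [20, Lemma 2]. ∎

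**Proof of Lemma 3.** We use a clock $j\in\mathbb Z_K$, the flag, and cells $0,\dots,K$, each a copy of $\mathbb C^\Omega$. Let $\mathcal U$ apply $V_\omega$ to the flag and cell $j+1$, where $\omega$ is the content of cell $j$, and then increment the clock if the flag is $0$.

For a path $\boldsymbol\omega=(\omega_0,\dots,\omega_j)$ from the given start, let $a(\boldsymbol\omega)=\prod_{i<j}\langle\omega_{i+1}|\chi_{\omega_i}\rangle$. Define

$$\Psi_j=\sum_{\boldsymbol\omega}a(\boldsymbol\omega)\,|\boldsymbol\omega\rangle|o\rangle^{\otimes(K-j)},\qquad \Gamma_j=\sum_{\boldsymbol\omega}a(\boldsymbol\omega)\,|\boldsymbol\omega\rangle\,c_{\omega_j}\,|o\rangle^{\otimes(K-j-1)}.$$

Then $\|\Psi_j\|=1$ and $\|\Gamma_j\|^2=\mathbb E\|c_{\omega_j}\|^2$. Writing the clock and the flag first, we have for $0\le j<K$

$$\mathcal U\big(|j,0\rangle\Psi_j+|j,1\rangle\Gamma_j\big)=|j+1,0\rangle\Psi_{j+1}+|j,1\rangle\Gamma_j .$$

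Summing over $j$ gives $\mathcal U(|0,0\rangle\Psi_0+\Xi)=|0,0\rangle\Psi_K+\Xi$, where

$$\Xi=\sum_{j=1}^{K-1}|j,0\rangle\Psi_j+\sum_{j=0}^{K-1}|j,1\rangle\Gamma_j,\qquad\|\Xi\|^2\le W .$$

Let $\mathcal P$ be the subspace in which the clock and flag are both $0$, so that $\Xi\in\mathcal P^\perp$. Work in $(\mathbb C^M\otimes\mathcal P)\oplus\mathcal P^\perp$. For $i=1,\dots,M$ in turn, apply $\mathcal U$ to $(|i\rangle\otimes\mathcal P)\oplus\mathcal P^\perp$ and the identity elsewhere. This sequence maps

$$M^{-1/2}\Big(\sum_i|i\rangle\Psi_0\oplus\Xi\Big)\quad\text{to}\quad M^{-1/2}\Big(\sum_i|i\rangle\Psi_K\oplus\Xi\Big).$$

If we start from the known state $M^{-1/2}\sum_i|i\rangle\Psi_0$ instead, unitarity shows that the result is within $2\sqrt{W/M}$ of $M^{-1/2}\sum_i|i\rangle\Psi_K$. Measuring the last cell of that state samples $\omega_K$. ∎

**Proof of Lemma 4.** Fix $x$ and $\theta$, write $\psi=\psi^\theta_x$, and let $m$ be the row vector with $m_y=\psi_y^2$. By (2), a jump stops the process at $y$ with probability $\kappa m_y$. It continues from $y$ with probability

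$$\tfrac12\sum_z\big(\sqrt{P_{yz}}\psi_y-\sqrt{P_{zy}}\psi_z\big)^2+(\theta-\kappa)m_y=\tfrac12m_y+\tfrac12(mP)_y-\psi_y(D\psi)_y+(\theta-\kappa)m_y .$$

We have $H_\theta\psi=|x\rangle/\sqrt{G^\theta_{xx}}$ and $\psi_x=\sqrt{G^\theta_{xx}}$. Hence $\psi_y(D\psi)_y=(1+\theta)m_y-(e_x)_y$. The vector of continuation probabilities is therefore

$$e_x-\tfrac12\,mL,\qquad L=(1+2\kappa)I-P .$$

At every state a round has positive stopping probability, so the $n_x$ are finite. Every round is either the first or the continuation of an earlier one. By (4), this gives $n=e_s+n-\frac12wL$, and so $w=2e_sL^{-1}$. The distribution of the final state is $\kappa w=2\kappa\,e_sL^{-1}$, and expanding $L^{-1}$ as a geometric series shows that it equals $\rho$. Summing (4) over $y$ gives (5). ∎

**Proof of Lemma 5.** Keeping only the term $x=y$ in the hypothesis gives $w_y\ge\nu_yG_{yy}$, which proves the first inequality.

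For the second, put $a_x=\nu_x/G_{xx}$, $\phi=\sqrt w$ and $\sigma_x=a_x\phi_x$. The quantity to be bounded is

$$Z=\sum_xa_x\phi_x^2=\langle\sigma,\phi\rangle .$$

For each $y$, the Cauchy–Schwarz inequality and the hypothesis give

$$(G\sigma)_y=\sum_xa_x\phi_xG_{xy}\le\Big(\sum_xa_x\phi_x^2\Big)^{1/2}\Big(\sum_xa_xG_{xy}^2\Big)^{1/2}\le\sqrt Z\,\phi_y .$$

Since $\sigma\ge0$, it follows that $\langle\sigma,G\sigma\rangle\le Z^{3/2}$. A second use of Cauchy–Schwarz yields

$$Z^2=\langle G^{1/2}\sigma,H^{1/2}\phi\rangle^2\le\langle\sigma,G\sigma\rangle\langle\phi,H\phi\rangle\le Z^{3/2}\langle\phi,H\phi\rangle .$$

Hence $Z\le\langle\phi,H\phi\rangle^2$. ∎

**Proof of Lemma 6.** By (2) and $\kappa\sum_yw_y=1$,

$$\langle\sqrt w,H_\kappa\sqrt w\rangle=1+\tfrac12\sum_{y,z}\big(\sqrt{w_yP_{yz}}-\sqrt{w_zP_{zy}}\big)^2 .$$

Let $r_y=w_y/\pi_y$, which is positive by irreducibility. Then

$$\sqrt{w_yP_{yz}}-\sqrt{w_zP_{zy}}=\sqrt{\pi_yP_{yz}}\,\big(\sqrt{r_y}-\sqrt{r_z}\big)+\sqrt{w_z}\,\Big(\sqrt{P^*_{zy}}-\sqrt{P_{zy}}\Big).$$

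Using $\frac12(a+b)^2\le a^2+b^2$ and $\sum_zw_z=2T$, we obtain

$$\langle\sqrt w,H_\kappa\sqrt w\rangle\le1+2T\zeta+E,\qquad E=\sum_{y,z}\pi_yP_{yz}\big(\sqrt{r_y}-\sqrt{r_z}\big)^2 .$$

For $a,b>0$, the inequality $\ln v\le v-1$ at $v=\sqrt{b/a}$ gives $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$. When this is applied to $E$, the linear terms cancel because $\pi$ is stationary. Thus

$$E\le\sum_{y,z}w_yP_{yz}(\ln r_y-\ln r_z)=\sum_y(w-wP)_y\ln r_y .$$

From $wL=2e_s$ we have $w-wP=2(e_s-\rho)$. This vector sums to zero, so we may replace $r_y$ by $\rho_y/\pi_y$. Therefore

$$E\le2\ln\frac{\rho_s}{\pi_s}-2\sum_y\rho_y\ln\frac{\rho_y}{\pi_y}\le2\ln\frac1{\pi_s},$$

because relative entropy is nonnegative. ∎

**Proof of Lemma 7.** We omit $\theta$ from $G,H,\nabla,\psi$ and $f$.

(i) We have $\theta\le1/G_{xx}\le H_{xx}\le2$. By (3), some $\beta\in\Sigma$ gives $b\in[1/5,1]$, and for this $\beta$ we have $t^2\ge1/2$.

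For the other two parts, define

$$B|y\rangle=\sqrt2\,A|y\rangle+\sqrt\theta\,|y,\bot\rangle+\sqrt\beta\,\langle x|y\rangle\,|x,\star\rangle .$$

The columns of $B$ are orthogonal and have squared norm at most $4$. Each is the image under $U_P$ of a known vector. The reflection $R$ about $\operatorname{im}B$ is therefore $U_PR_0U_P^\dagger$, where $R_0$ is a known reflection that depends on $x,\theta,\beta$. Moreover,

$$\Pi B=\nabla+\sqrt\beta\,|x,\star\rangle\langle x|,\qquad(\Pi B)^\dagger\Pi B=H+\beta|x\rangle\langle x| .$$

Let $\phi=\frac t2\psi_x=\frac{\sqrt\beta}{1+b}G|x\rangle$. Then

$$(\Pi B)^\dagger\Pi B\,\phi=\sqrt\beta\,|x\rangle=(\Pi B)^\dagger|x,\star\rangle .$$

So the orthogonal projection of $|x,\star\rangle$ onto $\operatorname{im}\Pi B$ is

$$\xi_+=\Pi B\phi=\frac t2f_x+\frac b{1+b}|x,\star\rangle .$$

The remainder $\xi_-=|x,\star\rangle-\xi_+$ lies in $\operatorname{im}\Pi$ and is orthogonal to $\operatorname{im}\Pi B$. It is therefore orthogonal to $\operatorname{im}B$. Finally, $\chi=\xi_+-\xi_-$.

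(ii) Apply Lemma 1 with $\Pi_1=\Pi$ and with $\Pi_2$ the projector onto $\operatorname{im}B$. For every vector $v$,

$$\|\Pi Bv\|^2\ge\theta\|v\|^2\ge\tfrac\theta4\|Bv\|^2,$$

so we may take $g=\sqrt\theta/2$. The resulting reflection maps $|x,\star\rangle$ to $\xi_--\xi_+=-\chi$.

(iii) Let $C$ be the reflection of $\mathbb C^2$ that fixes $|0\rangle+\gamma|1\rangle$ and negates $|0\rangle-\gamma^{-1}|1\rangle$. Define

$$V=\big(C\otimes\Pi+I\otimes(I-\Pi)\big)\big(|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes R\big).$$

Both factors fix the vector

$$|0\rangle\xi_++\gamma|1\rangle B\phi=(|0\rangle+\gamma|1\rangle)\xi_++\gamma|1\rangle(I-\Pi)B\phi .$$

Since $R\xi_-=-\xi_-$, the unitary $V$ also maps $(|0\rangle+\gamma^{-1}|1\rangle)\xi_-$ to $(-|0\rangle+\gamma^{-1}|1\rangle)\xi_-$. Adding the two identities proves the claim with $c=\gamma B\phi+\gamma^{-1}\xi_-$. The two terms of $c$ are orthogonal, $\|\xi_-\|\le1$, and $\|B\phi\|^2\le4\|\phi\|^2=t^2\|\psi_x\|^2$. Only $R_0$ depends on $x$ and $\beta$, so two queries suffice in the controlled case too. ∎

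**Proof of Lemma 8.** Define

$$\alpha_x=\sum_{\theta\in\Sigma}\sqrt\theta\,G^\theta_{xx},\qquad\alpha'_x=\sum_{\theta\in\Sigma}\sqrt\theta\,\|\psi^\theta_x\|^2 .$$

By (4) and (7), we have $w_x\ge n_x\alpha_x/(8\ell)$ and $\nu^\kappa_x\ge n_x\sqrt\kappa/(8\ell)$. Equation (4) also shows that Lemma 5 applies with $H=H_\kappa$ and $\nu=\nu^\kappa$. Together with Lemma 6 and (5), this gives

$$\sum_x\frac{n_x^2\alpha_x}{G^\kappa_{xx}}\le64\,\ell^2h^2\sqrt{2T},\qquad\sum_xn_x\alpha_x'\le16\,\ell\,T. \tag{8}$$

Keeping only the diagonal terms of the product $\alpha_x\alpha'_x$, we find

$$\alpha_x\alpha'_x\ge\sum_\theta\theta\,\|G^\theta|x\rangle\|^2 .$$

Let $\lambda\in[0,2]$ be an eigenvalue of $I-D$. By (3), some $\theta\in\Sigma$ lies between $(\lambda+\kappa)/5$ and $\lambda+\kappa$. For this $\theta$,

$$\frac\theta{(\lambda+\theta)^2}\ge\frac1{20(\lambda+\kappa)} .$$

Hence $\sum_\theta\theta(G^\theta)^2\succeq G^\kappa/20$, and so $\alpha_x\alpha'_x\ge G^\kappa_{xx}/20$. It follows that

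$$n_x^3\le20\,\frac{n_x^2\alpha_x}{G^\kappa_{xx}}\cdot n_x\alpha_x' .$$

Take cube roots, sum over $x$, and apply Hölder's inequality with three equal exponents. By (8),

$$\sum_xn_x\le\big(20\cdot64\,\ell^2h^2\sqrt{2T}\cdot16\,\ell\,T\cdot N\big)^{1/3}\le31\,\ell\,h^{2/3}N^{1/3}\sqrt T .\qquad∎$$

**Proof of Theorem 3.** Let $\mu=\delta/4$. Consider the chain on the cycle $\mathbb Z_N$ that moves forward with probability $9\mu$, moves backward with probability $\mu$, and otherwise stays. Fix a diffusion operator $U$ for it that is block diagonal in the first register.

For $m\in\mathbb Z_N$, obtain $P^{(m)}$ by replacing the moves between $m$ and $m+1$ with staying in place. This is a reversible chain on a path that ends at $m$. Its stationary probabilities grow by a factor $9$ at each step along the path, so $\pi_m\ge8/9$ and $\pi_{\min}\ge9^{-N}$.

For this chain $I-D=\mu E^{\mathsf T}E$, where $E$ has one row $3e_x-e_{x+1}$ for each edge of the path. The matrix $EE^{\mathsf T}$ is tridiagonal, with $10$ on the diagonal and $-3$ next to it, so its spectrum lies in $[4,16]$. The nontrivial eigenvalues of $P^{(m)}$ therefore lie in $[0,1-\delta]$.

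Only rows $m$ and $m+1$ have changed, each by at most $18\mu$ in $\ell_1$ norm. The corresponding amplitude vectors have moved by at most $\sqrt{18\mu}\le3\sqrt\delta$. Composing these two blocks of $U$ with plane rotations gives a diffusion operator $U^{(m)}$ with $\|U^{(m)}-U\|\le3\sqrt\delta$. It agrees with $U$ on all other blocks.

We apply the hybrid argument of [10] to an algorithm with $Q$ queries. Consider its run with $U$. Before any query, the norm of the component whose first query register lies in $\{m,m+1\}$ is at most $\sqrt{2/N}$ on average over $m$. The final states for $U$ and $U^{(m)}$ are thus at average distance at most $3Q\sqrt{2\delta/N}$.

With $U^{(m)}$, the algorithm outputs $m$ with probability at least $8/9-1/4$. With $U$, it does so with average probability $1/N\le1/3$. Therefore $3Q\sqrt{2\delta/N}\ge0.3$, which gives $Q\ge\frac1{15}\sqrt{N/\delta}$. ∎

**Proof of Proposition 4.** Restrict to the connected component of $s$ in the graph with $\mathcal M$ deleted. Let $H$ be the principal submatrix of the graph Laplacian on this component, and let $G=H^{-1}$. The voltages $v_y=G_{sy}$ are positive, and $v_s=R_s$.

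By [5, Lemma 1], the transition matrix of the process on these vertices is $I-\frac12YH$, where $Y_{xy}=G_{xy}^2/G_{xx}$. The expected numbers of visits $\nu_x$ therefore satisfy $\sum_x\nu_xY_{xy}=2v_y$. Lemma 5 and the Cauchy–Schwarz inequality give

$$\mathrm{EHT}_s=\sum_x\nu_x\le2\sqrt N\,\langle\sqrt v,H\sqrt v\rangle .$$

Let $k_{xy}$ be the conductances inside the component, and let $k_x$ be the total conductance from $x$ to $\mathcal M$. The current entering $\mathcal M$ is $\sum_xk_xv_x=1$. Using $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\ln(a/b)$ and $Hv=|s\rangle$, we find

$$\langle\sqrt v,H\sqrt v\rangle\le1+\frac14\sum_{\{x,y\}}k_{xy}(v_x-v_y)\ln\frac{v_x}{v_y}=1+\frac14\Big(\ln R_s+\sum_xk_xv_x\ln\frac1{v_x}\Big).$$

By Jensen's inequality, the last sum is at most $\ln\sum_xk_x\le\ln d_{\mathcal M}$. ∎

---

[1] M. Szegedy. Quantum speed-up of Markov chain based algorithms. *Proc. 45th FOCS*, 32–41 (2004).

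[2] F. Magniez, A. Nayak, J. Roland and M. Santha. Search via quantum walk. *SIAM J. Comput.* **40**, 142–164 (2011).

[3] P. C. Richter. Quantum speedup of classical mixing processes. *Phys. Rev. A* **76**, 042306 (2007).

[4] V. Dunjko and H. J. Briegel. Sequential quantum mixing for slowly evolving sequences of Markov chains. Early version of arXiv:1503.01334 (2015).

[5] S. Apers and S. Piddock. Elfs, trees and quantum walks. arXiv:2211.16379 (2022).

[6] S. Apers, J. Roland and Y. Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013 (2026).

[7] R. D. Somma, S. Boixo, H. Barnum and E. Knill. Quantum simulations of classical annealing processes. *Phys. Rev. Lett.* **101**, 130504 (2008).

[8] P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. *Phys. Rev. A* **78**, 042336 (2008).

[9] D. Orsucci, H. J. Briegel and V. Dunjko. Faster quantum mixing for slowly evolving sequences of Markov chains. *Quantum* **2**, 105 (2018).

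[10] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* **26**, 1510–1523 (1997).

[11] X. Li and Y. Shang. Faster quantum mixing of Markov chains in non-regular graph with fewer qubits. arXiv:2205.06099 (2022).

[12] M. Heidari, M. Moharrami, A. Tavakoli and Q. Zhang. Gap-agnostic ground-state preparation via quantum bandits. arXiv:2612.40272.

[13] S. Apers. Quantum walk sampling by growing seed sets. arXiv:1904.11446 (2019).

[14] G. D. Paparo, V. Dunjko, A. Makmal, M. A. Martin-Delgado and H. J. Briegel. Quantum speedup for active learning agents. *Phys. Rev. X* **4**, 031002 (2014).

[15] A. Belovs. Quantum walks and electric networks. arXiv:1302.3143 (2013).

[16] S. Piddock. Quantum walk search algorithms and effective resistance. arXiv:1912.04196 (2019).

[17] A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. *Quantum* **8**, 1444 (2024).

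[18] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed., Chapter 12 (AMS, 2017).

[19] S. Apers and A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. *Quantum Inf. Comput.* **19**, 181–213 (2019).

[20] M. Boyer, G. Brassard, P. Høyer and A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.* **46**, 493–505 (1998).
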